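# Optimal Regret with Square-Root Communication for Decentralized Online DR-Submodular and Concave Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Known decentralized online algorithms for continuous DR-submodular or concave rewards communicate $\Omega(T)$ times to reach regret $O(\sqrt T)$. We show that the square root of this amount suffices. Our first algorithm, Decentralized Online Random Extrapolation (**DORE**), has expected $(1-1/e)$-regret $O(\sqrt T)$ for smooth monotone DR-submodular rewards, with no dependence on the dimension $n$. It uses one stochastic gradient per node per round and only $\widetilde O(\sqrt{nT})$ communication rounds in total. It also applies to smooth concave and non-monotone DR-submodular rewards. A second algorithm handles non-smooth concave rewards under full information. Finally, we prove a lower bound for every network, arbitrary messages and arbitrary communication schedules. For concave rewards chosen obliviously, these results determine the minimax regret with $C$ communication rounds on a network of diameter $\delta$:
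$$\widetilde\Theta\Big(\sqrt{\delta T}+T\min\big\{\sqrt{\delta/C},\ \sqrt n\,\delta/C\big\}\Big).$$

## 1 Introduction

In decentralized online optimization, each node of a network sees only its own reward functions but is judged on the rewards of all nodes. Communication is what makes this possible, and it is often the scarcest resource. The basic quantity of the subject is therefore the amount of communication needed for a given regret.

For monotone continuous DR-submodular rewards, Zhu et al. (2021) obtained $(1-1/e)$-regret $O(\sqrt T)$ with $T^{3/2}$ exchanges per round. Zhang et al. (2022b) reduced this to one exchange per round with their algorithm DOBGA. Later methods communicate less only by giving up regret: with $C$ communication rounds they guarantee $O(T/\sqrt C)$ (Liao et al., 2023; Lu et al., 2025). The same curve appears for convex losses, together with an $\Omega(T/\sqrt C)$ lower bound (Wan et al., 2022). That bound, however, changes the objective exactly at the communication times, so the adversary must know those times. This leaves the following question:

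> **How much communication does optimal regret really require?**

We show that the curve $T/\sqrt C$ is wrong once $C$ is sufficiently larger than the dimension. Our contributions are as follows.

- We propose **DORE**, which keeps the $O(\sqrt T)$ regret, the ratio $1-1/e$ and the single stochastic gradient of DOBGA. It communicates in $\widetilde O(\sqrt{\nu T})$ rounds, where $\nu\le n$ is the parameter of a self-concordant barrier for the feasible set. Each message is one vector. The method needs only a Lipschitz linearization of the rewards, so it covers smooth concave and non-monotone DR-submodular rewards too.
- We extend the method to all Lipschitz concave rewards, when nodes observe and may transmit whole functions.
- We prove a lower bound on every connected graph. For concave rewards it matches our upper bounds up to logarithms, in both rounds and messages, for every accuracy and dimension. For the ratio $1-1/e$, it shows that regret $O(\sqrt T)$ requires $\Omega(\min\{n,T\})$ rounds. Thus, up to logarithms, $o(T)$ communication is possible exactly when $n=o(T)$.

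## 2 Related Works

**Table 1.** Decentralized algorithms for the $(1-1/e)$-regret of smooth monotone DR-submodular rewards on a fixed network. "# Com" is the total number of communication rounds, and "# Grad" is the number of gradients per node per round.

| Method | Regret | # Com | # Grad |
|---|---|---|---|
| DMFW (Zhu et al., 2021) | $O(\sqrt T)$ | $T^{5/2}$ | $T^{3/2}$ |
| DOBGA (Zhang et al., 2022b) | $O(\sqrt T)$ | $T$ | 1 |
| Liao et al. (2023) | $O(T^{3/4})$ | $O(\sqrt T)$ | 1 |
| Lu et al. (2025), $0\le\theta\le1$ | $O(T^{1-\theta/2})$ | $O(T^\theta)$ | 1 |
| Wan et al. (2026) | $O(\sqrt T)$ | $T$ | 1 |
| **DORE** (this paper) | $O(\sqrt T)$ | $\widetilde O(\sqrt{nT})$ | 1 |

Zhang et al. (2022a, 2024) introduced the boosted gradients that reduce DR-submodular maximization to online linear optimization. Pedramfar and Aggarwal (2024) turned this into a general notion of linearizability. Decentralized online convex optimization goes back to Yan et al. (2013). Its dependence on the network was nearly settled by Wan et al. (2024), and carried over to submodular rewards by Wan et al. (2026). Lu et al. (2026) use barrier regularization in the decentralized setting to avoid projections.

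In the centralized setting, randomization is known to reduce the number of *switches* against an oblivious adversary (Kalai and Vempala, 2005; Altschuler and Talwar, 2018; Sherman and Koren, 2021). For convex losses, Agarwal et al. (2024) obtain regret $\widetilde O(\sqrt T+\sqrt nT/C)$ with $C$ switches by sampling from regularized Gibbs measures. These learners inspect the whole objective in every round to decide whether to switch, which a node cannot do. Section 5 uses the same Gibbs measures, and our lower bound adapts the random-epoch constructions of this literature.

The closest idea to ours is due to Kanade et al. (2012). In a distributed experts problem, they synchronize fully on a random subset of blocks and run a more aggressive learner there, which offsets part of the loss on the other blocks. We offset the whole loss, using one extra aggregation per block, for nonlinear rewards on any convex set. We also borrow barrier regularization (Abernethy et al., 2008), the random choice of a single scale (Rhee and Glynn, 2015), and interleaving to absorb delays (Weinberger and Ordentlich, 2002).

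## 3 Preliminaries

### 3.1 Notations

The norm $\|\cdot\|$ is Euclidean, and $\|v\|_M^2=v^\top Mv$. Inequalities between vectors are coordinatewise. For a sequence $(g_s)$ and an index set $I$, we write $g_I=\sum_{s\in I}g_s$. The symbols $O$ and $\Omega$ hide absolute constants in all formal statements, and a tilde also hides logarithms.

### 3.2 Continuous DR-Submodularity

Let $\mathcal X$ be a box in $\mathbb R_+^n$ with lower corner $0$. A differentiable $f:\mathcal X\to\mathbb R_+$ is *DR-submodular* if $x\le y$ implies $\nabla f(x)\ge\nabla f(y)$. It is *monotone* if $\nabla f\ge0$, and *$L$-smooth* if $\nabla f$ is $L$-Lipschitz.

### 3.3 Problem Formulation

An oblivious adversary fixes functions $f_{t,i}$ for all rounds $t\le T$ and nodes $i\le N$. In round $t$, node $i$ plays $x_i(t)\in\mathcal K$ and receives feedback on $f_{t,i}$. It may then send one message to each neighbor. A *communication round* is a round in which some message is sent. The $\alpha$-regret of node $j$ is
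$$\mathcal R_\alpha(T,j)=\alpha\max_{y\in\mathcal K}\frac1N\sum_{t,i}f_{t,i}(y)-\frac1N\sum_{t,i}f_{t,i}(x_j(t)).$$

**Assumption 1.** The network is a known connected graph with $N\ge2$ nodes and diameter $\delta\le T$. The nodes share a random seed.

**Assumption 2.** The set $\mathcal K\subset\mathbb R^n$ is compact and convex, has diameter at most $D$, and has a $\nu$-self-concordant barrier $B$, where $\nu\ge1$.

We take $\mathcal K$ to have nonempty interior. Otherwise we work in its affine hull and project all gradients accordingly. A barrier with $\nu=n$ always exists (Lee and Yue, 2021). For a polytope, the logarithmic barrier has $\nu$ equal to the number of inequalities. For an ellipsoid, $\nu=O(1)$.

**Assumption 3.** There are a ratio $\alpha$, a known map $\pi:\mathcal K\to\mathcal K$, and $L$-Lipschitz fields $V_{t,i}:\mathcal K\to\mathbb R^n$, fixed in advance, such that
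$$\alpha f_{t,i}(y)-f_{t,i}(\pi(x))\le\langle V_{t,i}(x),y-x\rangle\qquad\text{for all }x,y\in\mathcal K.\tag{1}$$
In round $t$, node $i$ can query one point $x$. Using fresh randomness, the oracle returns an unbiased estimate of $V_{t,i}(x)$ of norm at most $G$.

Suppose that the rewards are $L$-smooth and have unbiased stochastic gradients of norm at most $G$. Then Assumption 3 holds in each of the following cases.

1. *Concave rewards:* $\alpha=1$, $\pi(x)=x$ and $V=\nabla f$.
2. *Monotone DR-submodular rewards on $\mathcal X\supseteq\mathcal K$* (Zhang et al., 2022a, applied to $f-f(0)$): $\alpha=1-1/e$, $\pi(x)=x$ and $V(x)=\int_0^1e^{z-1}\nabla f(zx)\,dz$.
3. *Non-monotone DR-submodular rewards on $[0,1]^n\supseteq\mathcal K$* (Zhang et al., 2024, Corollary 16): let $\underline x$ minimize $\|\cdot\|_\infty$ on $\mathcal K$. Then $\alpha=(1-\|\underline x\|_\infty)/4$, $\pi(x)=(x+\underline x)/2$ and $V(x)=\int_0^1\frac{1}{8(1-z/2)^3}\nabla f\big(\underline x+\frac z2(x-\underline x)\big)\,dz$.

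In cases 2 and 3 the weights integrate to less than one. Sampling $z$ in proportion to the weight therefore gives the required estimate from one stochastic gradient. Case 2 is the setting of DOBGA.

## 4 Decentralized Online Random Extrapolation

The usual way to save communication is to freeze the action during a block of $K$ steps. With step size $\eta$ and gradients $a_1,\dots,a_K$, this costs about $\eta\|\sum_sa_s\|^2$, whereas updating at every step costs $\eta\sum_s\|a_s\|^2$. For $K=2^m$, the difference is governed by the identity
$$\Big\|\sum_sa_s\Big\|^2-\sum_s\|a_s\|^2=2\sum_{(I,J)}\langle a_I,a_J\rangle,$$
where $I$ and $J$ are the first and second halves of a dyadic interval of the block.

Each term on the right can be *earned*, by moving in the direction $a_I$ during $J$. In expectation we can earn all of them: pick one pair at random and divide the move by its probability. This takes one extra exchange.

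The resulting move is long, which creates two difficulties. It may leave $\mathcal K$, and it changes the gradients at a cost quadratic in its length. A barrier solves the first problem. For the second, we overshoot by a factor that decreases with the scale of the pair. This creates a surplus at every scale, and the surplus pays the quadratic cost at that scale.

### 4.1 Random Extrapolation

Consider first a single learner in a game of $S$ steps. The $\Lambda$-Lipschitz fields $V_1,\dots,V_S$ are fixed in advance. At step $s$ the learner chooses $x_s\in\mathcal K$, and an unbiased estimate $g_s$ of $V_s(x_s)$ is drawn with fresh randomness, where $\|g_s\|\le\Gamma$. Set
$$\lambda=1+\ln S,\qquad\kappa=\frac{\Lambda D}{\Gamma},\qquad\eta=\frac{D}{\Gamma\sqrt S},\qquad\mu=\frac{\Gamma D\sqrt S}{\nu\lambda}.\tag{2}$$
Let $m\ge0$ be the largest integer such that
$$6m2^m\sqrt{\nu\lambda}\le\sqrt S\qquad\text{and}\qquad36\kappa m^22^m\le\sqrt S.\tag{3}$$
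Divide the steps into blocks of length $K=2^m$, padding the last block with zero fields and zero estimates. Let $x_0$ minimize $B$, and define
$$\psi(x)=\frac{\|x-x_0\|^2}{2\eta}+\mu\big(B(x)-B(x_0)\big),\qquad p_h=\frac{2^{h+1}}{mK},\qquad c_h=6-\frac{2(h+1)}m.$$

**Algorithm 1: Random Extrapolation**

Start with $\theta=0$. In each block:

1. Compute $x=\arg\max_z\{\langle\theta,z\rangle-\psi(z)\}$ and $M=(\nabla^2\psi(x))^{-1}$.
2. Draw $h$ uniformly from $\{0,\dots,m-1\}$. Split the block into consecutive intervals of length $2^{h+1}$ and draw one uniformly. Call its first half $I$ and its second half $J$.
3. At every step outside $J$, choose $x_s=x$.
4. When $I$ ends, **read** $g_I$ and set $u=(c_h/p_h)Mg_I$. At every step of $J$, choose $x_s=x+u$.
5. When the block ends, **read** the sum of its estimates and add it to $\theta$.

If $m=0$, skip lines 2 and 4 and take $J=\emptyset$.

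A given pair $(I,J)$ at scale $h$ is drawn with probability $p_h$. The algorithm sees the estimates only through its reads.

**Lemma 1** (Proof in Appendix A). *Algorithm 1 chooses only points of $\mathcal K$. For every $y\in\mathcal K$,*
$$\mathbb E\sum_{s=1}^S\langle V_s(x_s),y-x_s\rangle\le14\,\Gamma D\sqrt S.$$
*The number of reads is $O\big(\min\{S,\sqrt S(\sqrt\nu\lambda^{3/2}+\kappa\lambda^2)\}\big)$.*

### 4.2 Decentralized Online Random Extrapolation

Fix a breadth-first spanning tree. An *aggregation* adds one vector per node up the tree and sends the total back down. It takes at most $2\delta$ rounds and $2(N-1)$ messages. To hide this delay, we alternate between two copies of Algorithm 1.

**Algorithm 2: DORE**, with accuracy $\varepsilon\in[\sqrt{\delta/T},1]$

1. Set $S=\lceil\varepsilon^{-2}\rceil$ and $d=\lfloor2\varepsilon^2T\rfloor$. Divide time into $2S$ slots of $d$ rounds. Rounds after $T$ have zero fields and are not executed.
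2. Using the shared seed, all nodes run the same two copies of Algorithm 1, with $\Gamma=dG$ and $\Lambda=dL$. The odd slots are the steps of one copy, and the even slots are the steps of the other.
3. If the current copy chooses $x_s$, every node plays $\pi(x_s)$ and queries its oracle at $x_s$ in each round of the slot. The vector $g_s$ is the sum of all these answers divided by $N$.
4. Each read is carried out by one aggregation of local sums during the next slot, while the other copy plays.

**Theorem 1** (Proof in Appendix A). *Under Assumptions 1–3, DORE plays feasible points, makes one query per node per round, and guarantees*
$$\mathbb E[\mathcal R_\alpha(T,j)]\le80\,\varepsilon GDT\qquad\text{for every node }j.$$
*It uses $O(\delta A)$ communication rounds and $O(NA)$ messages of one vector each, where*
$$A=\min\Big\{\frac1{\varepsilon^2},\ \frac{\sqrt\nu\,\lambda^{3/2}+\kappa\lambda^2}{\varepsilon}\Big\},\qquad\kappa=\frac{LD}G,\qquad\lambda=1+\ln\lceil\varepsilon^{-2}\rceil.$$

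**Remark 1.** With $\varepsilon=\sqrt{\delta/T}$, the regret is at most $80GD\sqrt{\delta T}$, and there are $\widetilde O\big((\sqrt\nu+\kappa)\sqrt{\delta T}\big)$ communication rounds. The regret bound involves neither the dimension, nor the smoothness, nor a logarithm. On an ellipsoid, the number of communication rounds is dimension-free as well.

**Remark 2.** The messages need not be real vectors. Round each coordinate of each estimate, without bias, to an adjacent multiple of $G/\sqrt n$. This gives an oracle with bound $2G$, and each message then has $O(n\log(nNT))$ bits. As $T$ grows with the other parameters fixed, DORE attains regret $O(\sqrt T)$ while its average number of bits per round tends to zero.

**Remark 3.** Algorithm 1 changes its point at most three times per block. It is therefore also a centralized learner with regret $O(\sqrt T)$ and $\widetilde O((\sqrt\nu+\kappa)\sqrt T)$ switches. For smooth convex losses on a ball, this removes the factor $\sqrt n$ from the bound of Agarwal et al. (2024), using only stochastic gradients.

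## 5 Decentralized Gibbs Random Extrapolation

Smoothness was needed to control the effect of the long move. For concave rewards we can do without it by extrapolating a distribution over actions, since the expected reward is linear in that distribution.

Consider $S$ steps with concave $\Gamma$-Lipschitz rewards $\varphi_s$. Take $\lambda,\eta,\mu$ from (2) with $\nu=n$, and let $m\ge0$ be the largest integer such that
$$4m2^m\lambda\sqrt n\le\sqrt S.\tag{4}$$
Define $K$, the blocks and $p_h$ as before, and fix $x_0\in\mathcal K$. For a concave function $\Theta$, let $P_\Theta$ be the distribution on $\mathcal K$ with density proportional to
$$\exp\Big(\frac{\Theta(x)}\mu-\frac{\|x-x_0\|^2}{2\eta\mu}\Big).$$

**Algorithm 3: Gibbs Random Extrapolation**

Start with $\Theta=0$. In each block:

1. Set $P=P_\Theta$ and draw $(h,I,J)$ as in Algorithm 1.
2. At every step outside $J$, play a sample from $P$.
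3. When $I$ ends, **read** the function $\varphi_I$. Set $X=\frac2{\mu p_h}(\varphi_I-\mathbb E_P\varphi_I)$, and let $\bar X$ be $X$ clipped to $[-\frac12,\frac12]$. During $J$, play samples from the distribution with density $1+\bar X-\mathbb E_P\bar X$ relative to $P$.
4. When the block ends, **read** the sum of its rewards and add it to $\Theta$.

If $m=0$, no pair is drawn, $J=\emptyset$, and line 3 is skipped.

**Gibbs-DORE** runs Algorithm 3 on the slots of Algorithm 2. Here $\varphi_s$ is the sum of all local rewards of the slot divided by $N$, and aggregations add functions instead of vectors.

**Theorem 2** (Proof in Appendix B). *Under Assumptions 1–2, suppose that each $f_{t,i}$ is concave and $G$-Lipschitz, and is revealed to node $i$ after it plays. Then Gibbs-DORE guarantees $\mathbb E[\mathcal R_1(T,j)]\le80\,\varepsilon GDT$ for every $j$. It uses $O(\delta A)$ communication rounds and $O(NA)$ messages, where $A=\min\{\varepsilon^{-2},\sqrt n\lambda^2/\varepsilon\}$.*

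**Remark 4.** Unlike Theorem 1, this result does not bound the size of the messages.

## 6 Communication Lower Bound

The next theorem allows full local information, shared randomness, unlimited computation and messages of any size. The decision to send may depend on the data, so silence can carry information too.

**Theorem 3** (Proof in Appendix C). *Fix any network satisfying Assumption 1. Let $n\ge2$, $\alpha\in[1-1/e,1]$ and $\varepsilon\in[\sqrt{\delta/T},1]$. Consider monotone linear rewards with gradients of norm at most $G$.*

*(a) There is a down-closed polytope $\mathcal K\subset\mathbb R_+^n$ of diameter $D$ with the following property. If an algorithm guarantees $\mathbb E[\mathcal R_\alpha(T,j)]\le\varepsilon GDT/100$ for all $j$ and all such rewards, then in the worst case it uses $\Omega(\delta A^*)$ communication rounds and $\Omega(NA^*)$ messages in expectation, where*
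$$A^*=\min\Big\{\frac1{\varepsilon^2},\ \frac{\sqrt n}\varepsilon,\ \frac n{1-\alpha}\Big\}.$$
*The last term is omitted when $\alpha=1$.*

*(b) There is such a polytope on which every algorithm has worst-case regret $\max_j\mathbb E[\mathcal R_1(T,j)]=\Omega(GD\sqrt{\delta T})$.*

Solving Theorems 2 and 3 for $\varepsilon$ gives the full trade-off. When the required $\varepsilon$ exceeds one, a fixed action already attains the upper bound.

**Corollary 1.** *Let $n\ge2$ and $\delta\le C\le T$, and consider any connected network of diameter $\delta$. For concave $G$-Lipschitz rewards with full local information, the minimax expected regret with $C$ communication rounds, in the worst case over feasible sets of diameter $D$, is*
$$\widetilde\Theta\Big(GD\sqrt{\delta T}+GDT\min\big\{\sqrt{\delta/C},\ \sqrt n\,\delta/C\big\}\Big).$$
*For smooth rewards with $LD/G=O(\sqrt n)$, DORE attains this rate with one stochastic gradient per round and one vector per message.*

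**Remark 5.** Monotone linear functions are smooth and DR-submodular. On a fixed network, $(1-1/e)$-regret $O(\sqrt T)$ thus requires $\Omega(\min\{n,T\})$ communication rounds. The $T$ rounds of DOBGA are necessary in order when $n=\Omega(T)$. For bounded $\kappa$, DORE needs only $o(T)$ rounds as soon as $n=o(T/\log^3T)$.

## 7 Conclusion

One randomly timed exchange per block is enough to recover what is lost by acting on stale information. This lowers the communication needed for $O(\sqrt T)$ regret from $T$ to $\widetilde O(\sqrt{nT})$ rounds, for both DR-submodular and concave rewards. For concave rewards the resulting trade-off is optimal up to logarithms on every network. For the ratio $1-1/e$ and $n\ll T$, our bounds leave the range between $n$ and $\sqrt{nT}$ rounds, and we do not claim optimality there.

## Appendix A. Proofs in Section 4

We use three standard facts about self-concordance (Nesterov, 2004, Sections 4.1–4.2). The function $\phi=\psi/\mu$ is self-concordant, because it is $B$ plus a convex quadratic. For interior $x$, write $|u|_x^2=u^\top\nabla^2\phi(x)u$.

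- **(F1)** If $|u|_x<1$, then $x+u\in\mathcal K$.
- **(F2)** If $x+u$ is interior, then $\phi(x+u)\ge\phi(x)+\langle\nabla\phi(x),u\rangle+|u|_x-\ln(1+|u|_x)$.
- **(F3)** For $y\in\mathcal K$ and $\tau\in(0,1]$, we have $B((1-\tau)y+\tau x_0)\le B(x_0)+\nu\ln(1/\tau)$.

Define the potential $\Phi(\theta)=\max_z\{\langle\theta,z\rangle-\psi(z)\}$. Since $\psi\ge0=\psi(x_0)$, we have $\Phi(0)=0$.

**Lemma 2.** *Let $x$ and $M$ be computed from $\theta$ as in Algorithm 1. Then $M\preceq\eta\,\mathrm{Id}$, and:*

1. *For all $v$, $\Phi(\theta+v)\le\Phi(\theta)+\langle v,x\rangle+\eta\|v\|^2/2$.*
2. *If $\|v\|\le\frac12\sqrt{\mu/\eta}$, then $x+Mv\in\mathcal K$ and $\Phi(\theta+v)\le\Phi(\theta)+\langle v,x\rangle+\|v\|_M^2$.*
3. *If $\|\theta\|\le S\Gamma$, then $\Phi(\theta)\ge\langle\theta,y\rangle-2\Gamma D\sqrt S$ for all $y\in\mathcal K$.*

*Proof.* The function $\psi$ is $(1/\eta)$-strongly convex. This gives the bound on $M$ and part 1.

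For part 2, put $b=\|v\|_M/\sqrt\mu$, so that $b\le1/2$. Since $|Mv|_x=b$, (F1) gives feasibility. Next, $\nabla\psi(x)=\theta$, and $\langle v,u\rangle\le\mu b|u|_x$ for every $u$. By (F2),
$$\Phi(\theta+v)-\Phi(\theta)-\langle v,x\rangle\le\mu\max_{t\ge0}\{bt-t+\ln(1+t)\}=\mu\big(-b-\ln(1-b)\big)\le\mu b^2.$$

For part 3, evaluate the objective at $(1-\tau)y+\tau x_0$ with $\tau=S^{-1/2}$. By (F3),
$$\Phi(\theta)\ge\langle\theta,y\rangle-\tau DS\Gamma-\frac{D^2}{2\eta}-\mu\nu\ln\frac1\tau.$$
By (2), the three subtracted terms are at most $1$, $\frac12$ and $\frac12$ times $\Gamma D\sqrt S$. ∎

The next lemma is the main step. It shows that the cost of a block is linear in $K$, rather than quadratic.

**Lemma 3.** *Condition on the history before a block, and let $\theta$ and $\theta'$ be the states before and after it. All points chosen in the block lie in $\mathcal K$, and, summing over the steps of the block,*
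$$\mathbb E\Big[\Phi(\theta')-\Phi(\theta)-\sum_s\langle g_s,x_s\rangle\Big]\le6\eta K\Gamma^2.$$

*Proof.* If $m=0$, this follows from Lemma 2(1). Let $m\ge1$. By (2), the conditions (3) read
$$3mK\Gamma\le\tfrac12\sqrt{\mu/\eta},\qquad36m^2K\eta\Lambda\le1.\tag{5}$$

*Feasibility.* We have $4\le c_h\le6$ and $2^h/p_h=mK/2$. Hence $\|(c_h/p_h)g_I\|\le3mK\Gamma$, and Lemma 2(2) gives $x+u\in\mathcal K$. The same lemma applies to $v=\sum_sg_s$, whose norm is at most $K\Gamma$. It yields
$$\Phi(\theta')-\Phi(\theta)-\sum_s\langle g_s,x_s\rangle\le\|v\|_M^2-\langle g_J,u\rangle.\tag{6}$$

Let $a_s=V_s(x)$. Under our conditioning, $M$ and all the $a_s$ are deterministic. In particular, they do not depend on $(I,J)$. For $0\le h\le m$, define
$$\mathcal E_h=\sum_H\|a_H\|_M^2,$$
where $H$ ranges over the dyadic intervals of length $2^h$ in the block. Also let $W=\mathbb E[\,|J|\,\|u\|^2]$. Note that $\mathcal E_0\le\eta K\Gamma^2$.

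*The cost of staleness.* Write $v=\sum_sa_s+\zeta+\xi$, where
$$\zeta=\sum_s\big(g_s-V_s(x_s)\big),\qquad\xi=\sum_{s\in J}\big(V_s(x+u)-V_s(x)\big).$$
The vector $\zeta$ is a sum of martingale differences, so $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|_M^2\le\eta K\Gamma^2$. Moreover $\|\xi\|_M^2\le\eta\Lambda^2|J|^2\|u\|^2$ and $|J|\le K/2$. Since $\eta\Lambda K\le1$ by (5),
$$\mathbb E\|v\|_M^2\le2\,\mathbb E\Big\|\sum_sa_s+\zeta\Big\|_M^2+2\,\mathbb E\|\xi\|_M^2\le2\mathcal E_m+2\eta K\Gamma^2+\Lambda W.\tag{7}$$

*The gain from extrapolating.* The vector $u$ is determined before $J$ begins. Therefore
$$\mathbb E\langle g_J,u\rangle=\mathbb E\sum_{s\in J}\langle V_s(x+u),u\rangle\ge\mathbb E\langle a_J,u\rangle-\Lambda W.$$
Given the pair $(I,J)$, the learner chooses $x$ throughout $I$, so $g_I$ has conditional mean $a_I$. The probability $p_h$ then cancels, and
$$\mathbb E\langle a_J,u\rangle=\sum_{h=0}^{m-1}c_h\sum_{(I,J)\text{ at scale }h}a_J^\top Ma_I=\sum_{h=0}^{m-1}\frac{c_h}2(\mathcal E_{h+1}-\mathcal E_h).$$
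Now $c_{m-1}=4$, $c_0=6-2/m$ and $c_{h-1}-c_h=2/m$. Summation by parts gives
$$\mathbb E\langle g_J,u\rangle\ge2\mathcal E_m-3\mathcal E_0+\frac1m\sum_{h=0}^{m-1}\mathcal E_h-\Lambda W.\tag{8}$$

*The cost of the long move.* We have $M^2\preceq\eta M$. Thus, given a pair at scale $h$,
$$\mathbb E\|Mg_I\|^2\le\eta\big(\|a_I\|_M^2+\eta2^h\Gamma^2\big).$$
This pair contributes to $W$ with weight $p_h2^h(c_h/p_h)^2\le18mK$, and there are $K/2^{h+1}$ pairs at scale $h$. Hence
$$W\le18mK\eta\sum_{h=0}^{m-1}\Big(\mathcal E_h+\frac{\eta K\Gamma^2}2\Big).$$
By (5), it follows that
$$2\Lambda W\le\frac1m\sum_{h=0}^{m-1}\mathcal E_h+\frac{\eta K\Gamma^2}2.\tag{9}$$

Subtract (8) from (7) and apply (9). The terms $2\mathcal E_m$ and $\frac1m\sum_h\mathcal E_h$ cancel. The expectation of (6) is therefore at most $3\mathcal E_0+\frac52\eta K\Gamma^2\le6\eta K\Gamma^2$. ∎

**Proof of Lemma 1.** By (3), $K\le\sqrt S$, so the padded game has at most $2S$ steps. Let $\theta=\sum_sg_s$ be the final state. Summing Lemma 3 over the blocks gives
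$$\mathbb E\,\Phi(\theta)\le\mathbb E\sum_s\langle g_s,x_s\rangle+12\Gamma D\sqrt S.$$
By Lemma 2(3), $\mathbb E\sum_s\langle g_s,y-x_s\rangle\le14\Gamma D\sqrt S$. Unbiasedness lets us replace $g_s$ by $V_s(x_s)$.

There are at most $2\lceil S/K\rceil\le4S/K$ reads. The integer $m+1$ violates (3), and $m+1\le\lambda$ because $2^m\le\sqrt S$. Therefore
$$S/K\le\sqrt S\max\{12\sqrt\nu\lambda^{3/2},\ 72\kappa\lambda^2\}.$$
Together with $S/K\le S$, this bounds the number of reads. ∎

**Proof of Theorem 1.** Since $\varepsilon^2T\ge\delta\ge1$, we have $d\ge2\delta$ and $2Sd\ge T$. So the slots cover all rounds. A copy requests at most one read at the end of each of its slots, and the aggregation finishes before its next slot. All nodes therefore simulate both copies exactly.

For a slot $s$, let $V_s=\frac1N\sum_{t\in\text{slot }s}\sum_iV_{t,i}$. This field is $dL$-Lipschitz, and $g_s$ is an unbiased estimate of $V_s(x_s)$ of norm at most $dG$. The best point $y$ in hindsight is deterministic, because the adversary is oblivious. Sum (1) at this $y$ and apply Lemma 1 to each copy. Using $d\le2\varepsilon^2T$ and $S\le2\varepsilon^{-2}$, we get
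$$\mathbb E[\mathcal R_\alpha(T,j)]\le28\,dGD\sqrt S\le56\sqrt2\,\varepsilon GDT\le80\,\varepsilon GDT.$$
Each of the $O(A)$ reads costs at most $2\delta$ rounds and $2(N-1)$ messages. ∎

## Appendix B. Proofs in Section 5

For concave $\Theta$, the distribution $P=P_\Theta$ is $1/(\eta\mu)$-strongly log-concave. The logarithmic Sobolev inequality and Herbst's argument (Bobkov and Ledoux, 2000) give, for every $b$-Lipschitz function $F$ and every real $t$,
$$\mathbb E_Pe^{t(F-\mathbb E_PF)}\le e^{t^2b^2\eta\mu/2},\qquad\operatorname{Var}_PF\le b^2\eta\mu.\tag{10}$$
Define the potential $\Psi(\Theta)=\mu\ln\mathbb E_{P_0}e^{\Theta/\mu}$, so that $\Psi(0)=0$.

**Lemma 4.** *Let $\Theta$ and $\Theta'$ be the states before and after a block of Algorithm 3. Then*
$$\Psi(\Theta')-\Psi(\Theta)-\mathbb E\sum_s\varphi_s(x_s)\le\eta K\Gamma^2+2\mu/S.$$

*Proof.* Let $F=\Theta'-\Theta$ and $Y=(F-\mathbb E_PF)/\mu$. Then
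$$\Psi(\Theta')-\Psi(\Theta)=\mathbb E_PF+\mu\ln\mathbb E_Pe^Y.$$
If $m=0$, the claim follows from (10).

Let $m\ge1$. Both $X$ and $Y$ are $(mK\Gamma/\mu)$-Lipschitz. By (10) and (4), both are sub-Gaussian with variance proxy $\sigma^2=1/(16\lambda)$, because $m^2K^2\Gamma^2\eta/\mu=m^2K^2n\lambda/S\le\sigma^2$.

For $y\le1$ we have $e^y\le1+y+y^2$. For $y>1$ we have $e^y\le e^{1+16\lambda(y-1)}$. Hence $\mathbb E_Pe^Y\le1+\mathbb E_PY^2+e^{1-8\lambda}$, and
$$\mu\ln\mathbb E_Pe^Y\le\operatorname{Var}_P(F)/\mu+\mu/S.\tag{11}$$

The density in line 3 is nonnegative and has mean one. Given $(I,J)$, the expected reward of the block is $\mathbb E_PF+\operatorname{Cov}_P(\varphi_J,\bar X)$. The clipping error satisfies
$$\mathbb E_P(X-\bar X)^2=\int_0^\infty2t\,P\big(|X|>\tfrac12+t\big)\,dt\le4\sigma^2e^{-1/(8\sigma^2)}\le S^{-2}.$$
Also $\operatorname{Var}_P\varphi_J\le\mu^2$, by (10) and (4). By the Cauchy–Schwarz inequality, replacing $\bar X$ by $X$ changes the covariance by at most $\mu/S$. Averaging over the pair,
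$$\mathbb E\operatorname{Cov}_P(\varphi_J,X)=\frac2\mu\sum_{(I,J)}\operatorname{Cov}_P(\varphi_J,\varphi_I)=\frac{\operatorname{Var}_PF-\sum_s\operatorname{Var}_P\varphi_s}\mu\ge\frac{\operatorname{Var}_PF}\mu-\eta K\Gamma^2.$$
Combining this with (11) proves the lemma. ∎

**Proof of Theorem 2.** Let $\Theta=\sum_s\varphi_s$, let $y\in\mathcal K$, and put $\tau=S^{-1/2}$. The set $(1-\tau)y+\tau\mathcal K$ has $P_0$-measure at least $\tau^ne^{-D^2/(2\eta\mu)}$. On this set, $\Theta\ge\Theta(y)-\tau DS\Gamma$. Hence
$$\Psi(\Theta)\ge\Theta(y)-\tau DS\Gamma-\frac{D^2}{2\eta}-\mu n\ln\frac1\tau\ge\Theta(y)-2\Gamma D\sqrt S.$$
There are at most $S$ blocks and at most $2S$ steps after padding. Summing Lemma 4 bounds the expected regret of one copy by
$$2\Gamma D\sqrt S+2\eta S\Gamma^2+2\mu\le6\Gamma D\sqrt S.$$
Since $m+1\le\lambda$ violates (4), we have $S/K\le8\lambda^2\sqrt{nS}$. The passage to the network is the same as in the proof of Theorem 1. ∎

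## Appendix C. Proofs in Section 6

Take two nodes at distance $\delta$. Every node is at distance at least $\rho=\lceil\delta/2\rceil$ from one of them. So one of the two, say $j_0$, is at distance at least $\rho$ from every node of some set $U$ with $|U|=\lceil N/2\rceil$.

Let $k,r,\ell$ be positive integers with $2k\le n$ and $T/2\le kr\ell\le T$. Group $2k$ coordinates into $k$ pairs and fix all other coordinates to zero. With $a=D/\sqrt{2k}$, let
$$\mathcal K=\{x\ge0:\ x_{p,1}+x_{p,2}\le a\text{ for }p=1,\dots,k\}.$$
This polytope is down-closed and has diameter $D$.

Divide the first $kr\ell$ rounds into epochs of length $\ell$, and assign $r$ epochs to each pair. For each epoch, draw an independent uniform label $\omega\in\{1,2\}$. If the epoch belongs to pair $p$, every node of $U$ receives the reward $Gx_{p,\omega}$ throughout it. All other rewards are zero.

Fix an epoch, the randomness of the algorithm and all earlier labels. The two values of $\omega$ give two executions of the epoch. Call the epoch *informative* for a node $j\notin U$ if some action of $j$ in the epoch differs between these executions. Let $Z_j$ be the expected number of epochs that are informative for $j$.

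**Lemma 5.** *The expected number of communication rounds is at least $\rho Z_{j_0}/2$, and the expected number of messages is at least $\sum_{j\notin U}Z_j/2$. If $\ell\le\rho$, then $Z_{j_0}=0$.*

*Proof.* Compare the two executions of an epoch. Call a node *affected* if it lies in $U$ or if its observations so far differ between them. Initially only the nodes of $U$ are affected. Another node becomes affected only when what it receives from an affected neighbor differs, where silence counts as a possible value. In that case a message is sent to it in at least one of the executions.

Suppose that the epoch is informative for $j$. Then $j$ receives a message during the epoch in at least one execution. Each execution has conditional probability $1/2$, which gives the bound on messages.

The affected set grows by at most one hop per round. If the epoch is informative for $j_0$, the set must therefore grow in at least $\rho$ distinct rounds before the last round of the epoch. This forces $\ell>\rho$. Each of these rounds is a communication round in at least one execution, so the epoch has at least $\rho/2$ communication rounds in conditional expectation. ∎

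**Lemma 6.** *Let $r_{\max}=\max\{1,(10(1-\alpha))^{-2}\}$, with $r_{\max}=\infty$ if $\alpha=1$. Suppose that $r\le r_{\max}$ and that $Z_j\le k\sqrt r/8$ for some $j\notin U$. Then*
$$\mathbb E[\mathcal R_\alpha(T,j)]\ge\frac{GDT}{91\sqrt{kr}}.$$

*Proof.* Put $w=\ell Ga|U|/N$. In an epoch that is not informative, the actions of $j$ do not depend on $\omega$. Its expected reward there is at most $w/2$. In an informative epoch its reward is at most $w$. So its total expected reward is at most $w(kr+Z_j)/2$.

The best fixed point puts mass $a$ on the more frequent label of each pair. Its expected reward is $wk(r+b_r)/2$, where $b_r$ is the expected absolute value of a sum of $r$ independent signs. That sum has second moment $r$ and fourth moment at most $3r^2$, so Hölder's inequality gives $b_r\ge\sqrt{r/3}$.

We claim that $\alpha(r+b_r)-r\ge\sqrt r/4$. For $r=1$, the left side is $2\alpha-1\ge1-2/e>1/4$. For $1<r\le r_{\max}$, we have $\alpha b_r\ge0.36\sqrt r$ and $(1-\alpha)r\le0.1\sqrt r$.

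The expected regret is thus at least $\frac w2(k\sqrt r/4-Z_j)\ge wk\sqrt r/16$. Finally, $w\ge GDT/(4kr\sqrt{2k})$ and $64\sqrt2<91$. ∎

**Proof of Theorem 3.** For part (a), choose
$$k=\min\{\lfloor n/2\rfloor,\lfloor\varepsilon^{-2}\rfloor\},\qquad r=\big\lfloor\min\{\varepsilon^{-2}/k,\ r_{\max}\}\big\rfloor,\qquad\ell=\lfloor T/(kr)\rfloor.$$
Then $1\le kr\le\varepsilon^{-2}\le T$, so the construction applies. If $Z_j\le k\sqrt r/8$ for some $j\notin U$, Lemma 6 gives expected regret at least $\varepsilon GDT/91$, contrary to the guarantee. Hence, for every $j\notin U$,
$$Z_j>\frac{k\sqrt r}8=\Omega\Big(\min\big\{\sqrt k/\varepsilon,\ k\sqrt{r_{\max}}\big\}\Big)=\Omega(A^*).$$
There are $\lfloor N/2\rfloor$ such nodes, and $j_0$ is one of them. Lemma 5 gives both bounds on average over the labels, and hence in the worst case.

For part (b), take $\alpha=1$, $k=1$, $\ell=\rho$ and $r=\lfloor T/\rho\rfloor$. Lemma 5 gives $Z_{j_0}=0$, and Lemma 6 gives $\mathbb E[\mathcal R_1(T,j_0)]\ge GD\sqrt{\rho T}/91$. ∎
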